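\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\title[Exact overflow asymptotics for scheduled arrivals]{Exact Overflow Asymptotics for\\ Scheduled Arrivals with Arbitrary Unpunctuality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

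\begin{abstract}
We consider the workload $W$ of a single-server queue whose customers arrive at independent times with arbitrary laws. Service times are i.i.d., and either light-tailed with a regular density or, under a nondegeneracy condition on the arrivals, deterministic. We prove a saddlepoint formula for $\Pbb(W>x)$ with vanishing relative error, and identify the path to overflow, provided that the Chernoff exponent dominates a squared logarithm on every time scale and the optimal tilts stay bounded. For equally spaced appointments with random service, the formula holds uniformly over all unpunctuality laws and all loads $\rho\in[\rho_0,1)$ as $(1-\rho)x/\log^2x\to\infty$. For a fixed system of this kind, the tail is asymptotically exponential if and only if the unpunctuality has finite mean. We also determine exactly when it is asymptotic to a constant multiple of its large deviations estimate.
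\end{abstract}

\maketitle

\section{Introduction}

An appointment book is meant to prevent long queues. Customers do not keep to it exactly, however, and whoever sizes a waiting room or promises a maximal delay needs to know how likely a long queue still is. In the standard model, customer $k$ arrives at time
\begin{equation}\label{eq:schedule}
A_k=k\Delta+T_k,\qquad k\in\Z,
\end{equation}
where $\Delta>0$ and the unpunctualities $T_k$ are i.i.d.\ copies of a random variable $T$. The customers bring i.i.d.\ amounts of work to a single server. We ask for the probability that the workload $W$ at a given epoch exceeds a high level $x$.

The model is old. Winsten \cite{Win} treated a case with bounded lateness and exponential service, and Kendall \cite{Ken} singled out late arrivals as a difficult problem; see \cite{LGNS} for the history. In general the stream \eqref{eq:schedule} has neither a renewal structure nor a finite-dimensional Markov description, so the usual routes to exact tail asymptotics \cite{Asm} are closed.

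\medskip

Large deviations theory gives the answer on a logarithmic scale, both for large buffers \cite{GW} and for many sources \cite{BD}. Della Corte and Mandjes \cite{DM}, whose paper is our starting point, prove a sample-path large deviations principle on a finite horizon for many independent copies of \eqref{eq:schedule}. For deterministic service they construct a tilted arrival path, and give numerical evidence that overflow typically follows it. Glynn and Honnappa \cite{GH} obtain logarithmic asymptotics and the tilted path when the arrival times themselves are i.i.d. Exact many-sources asymptotics in discrete time are due to Likhanov and Mazumdar \cite{LM}.

For a single scheduled stream, heavy traffic is studied in \cite{AG12,ACGX}. The authors of \cite{ACGX} also announce that, with random service, the scheduled and the punctual queue have the same tail asymptotics. We have not seen that work. It may overlap with our result for $\E|T|<\infty$, which is also close in spirit to the asymptotics for perturbed random walks in \cite{AG06}.

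\medskip

We prove one formula that is exact in the large-buffer, many-sources and heavy-traffic regimes:
\begin{equation}\label{eq:intro}
\Pbb(W>x)\sim\int \Pi_t\,\frac{e^{-I_t}}{\sqrt{2\pi v_t}}\,dt .
\end{equation}
Here $I_t$ is the Chernoff exponent for receiving $x+t$ units of work during $[-t,0]$. Under the corresponding tilted measure, $v_t$ is the variance of this work and $\Pi_t$ is the probability that the queue is empty just before $-t$. The arrival times need only be independent, and their laws may change freely with $x$. We require light-tailed service with a regular density, $I_t\gg\log^2(x+t)$, and bounded optimal tilts. Deterministic service is allowed if the arrivals are nondegenerate, the integral then being a sum. We also prove that, given overflow, the arrivals and the work follow the tilted paths. If the arrival densities vary slowly, $\Pi_t$ can be replaced by an elementary function of the tilt.

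The shape of \eqref{eq:intro} comes from an identity of Bene\v s \cite{Ben}. Combining that identity with a saddlepoint approximation and a local estimate of the emptiness probability is a familiar heuristic in teletraffic \cite{NRSV,RMV}. Our contribution is to prove that the resulting formula is exact in this generality. The key is an entropy inequality, which shows that if the tilted input is likely to rebuild the backlog over a longer window, then that window has a much smaller exponent. As a result we need neither a unique optimal window nor local stability of the input.

For the schedule \eqref{eq:schedule} with random service, the formula holds uniformly over \emph{all} laws of $T$ and all loads $\rho\in[\rho_0,1)$, once $(1-\rho)x/\log^2x\to\infty$. For a fixed system it yields two sharp criteria. Let $\gamma$ be the decay rate of the punctual queue and let $I(x)=\inf_tI_t$. Then, with $K,K'$ denoting positive constants,
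\begin{align*}
\Pbb(W>x)\sim K'e^{-\gamma x}\quad&\Longleftrightarrow\quad \E|T|<\infty,\\
\Pbb(W>x)\sim Ke^{-I(x)}\quad&\Longleftrightarrow\quad \sqrt t\;\Pbb\bigl(t<|T|\le t+\sqrt t\,\bigr)\to0 .
\end{align*}
When the mean is infinite, the punctual queue underestimates the overflow probability by an unbounded factor, whose logarithm we compute to first order. For many sources with a positive, continuous and directly Riemann integrable unpunctuality density, we obtain an explicit prefactor. We do not cover heavy-tailed service, or large buffers in a fixed system with deterministic service, where the tilt is unbounded.

\medskip

Section~\ref{sec:prelim} collects two tools, and Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:tilt} expresses the overflow probability through tilted measures. The formula is proved in Section~\ref{sec:main}. Section~\ref{sec:examples} checks the assumptions for a single schedule and for many sources, and Section~\ref{sec:buffer} proves the two criteria.

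\section{Preliminaries}\label{sec:prelim}

\subsection{Service times}
Let $S>0$ be a generic service time, and put
\[
\mu=\E S,\qquad M(\theta)=\E e^{\theta S},\qquad \kappa=\log M,\qquad w=M-1 .
\]
We suppose that $\theta_\infty:=\sup\{\theta:M(\theta)<\infty\}>0$ and that one of the following holds.
\begin{itemize}
\item[(R)] \emph{Random service.} $S$ has a density $g$, the function $e^{\theta y}g(y)$ is bounded for each $\theta<\theta_\infty$, and $\kappa(\theta)/\theta\to\infty$ as $\theta\uparrow\theta_\infty$.
\item[(D)] \emph{Deterministic service.} $S\equiv1$.
\end{itemize}
Case (R) includes all phase-type laws. Its last condition is used only in Sections~\ref{sec:examples} and~\ref{sec:buffer}.

Let $G_\theta(dy)=e^{\theta y}\Pbb(S\in dy)/M(\theta)$. For $j\ge1$, let $g_j^\theta$ be the density of $G_\theta^{*j}$, with respect to Lebesgue measure in case (R) and counting measure in case (D). Put $g_0^\theta=0$.

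We fix $\bar\theta\in(0,\theta_\infty)$ and $\delta\in(0,1)$. The letters $c,C$ denote positive constants that depend only on these and on the service law, and $\asymp$ means equality up to such constants. Note that $g_j^\theta\le C$ for all $j$ and all $\theta\in[0,\bar\theta]$.

\subsection{Two tools}
The first tool is a standard local limit theorem, proved in Appendix~\ref{app:llt} in the uniform version that we need.

\begin{lemma}\label{lem:llt}
Let $N$ be a sum of independent Bernoulli variables with $\E N<\infty$. Let $Y$ be the sum of $N$ further independent variables with law $G_\theta$, and let $v=\operatorname{Var}Y$. As $v\to\infty$,
\[
\sqrt{2\pi v}\;\E g_N^\theta(y)=e^{-(y-\E Y)^2/2v}+o(1),
\]
uniformly in the Bernoulli parameters, in $\theta\in[0,\bar\theta]$ and in $y>0$ (an integer in case \textup{(D)}).
\end{lemma}

\begin{theorem}[Ballot theorem \cite{Tak}]\label{thm:ballot}
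Let $(Y(u))_{0\le u\le R}$ have exchangeable increments and nondecreasing step paths, with $Y(0)=0$. Then
\[
\Pbb\bigl(Y(u)\le u\text{ for all }u\le R\bigr)=\E\bigl(1-Y(R)/R\bigr)^+.
\]
\end{theorem}

\section{Model and Assumptions}\label{sec:model}

\subsection{Independent arrivals}
Let $(A_k)$ be a finite or countable family of independent arrival times in $(-\infty,\infty]$. This allows arbitrary schedules, customer-dependent unpunctuality and no-shows. The service times $S_k$ are i.i.d.\ copies of $S$, independent of the arrivals.

We look back from time $0$. The \emph{age} of customer $k$ is $\tau_k=-A_k$ if $A_k\le0$, and $\tau_k=\infty$ otherwise. Put $p_k(t)=\Pbb(\tau_k\le t)$, and suppose that $m(t):=\sum_kp_k(t)$ is finite for all $t\ge0$. The number of arrivals and the work in the \emph{window} $[-t,0]$ are
\[
N(t)=\sum_k\1_{\{\tau_k\le t\}},\qquad X(t)=\sum_kS_k\1_{\{\tau_k\le t\}} .
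\]
With a server of unit speed, the workload at time $0$ is
\[
W=\sup_{t\ge0}Z(t),\qquad Z(t)=X(t)-t .
\]
For a level $x>0$ we write $Q=\Pbb(W>x)$ and $y_t=x+t$. By independence,
\[
\Lambda_t(\theta):=\log\E e^{\theta X(t)}=\sum_k\log\bigl(1+p_k(t)w(\theta)\bigr).
\]
Define
\[
J_t(\theta)=\theta y_t-\Lambda_t(\theta),\qquad I_t=\max_{0\le\theta\le\bar\theta}J_t(\theta),\qquad I=\inf_{t\ge0}I_t .
\]
Let $\theta_t$ be the largest maximizer and let $v_t=\Lambda_t''(\theta_t)$. Primes on $\Lambda_t$ and $J_t$ are derivatives in $\theta$. The nearly optimal windows form the set
\[
\cT=\{t\ge0:I_t<(1+\delta)I\}.
\]

\subsection{Assumptions}
We consider a \emph{sequence} of such systems and suppress its index. The service law, $\bar\theta$ and $\delta$ are fixed, while $x$ and the laws of the $A_k$ vary arbitrarily. Limits are taken along the sequence, and estimates hold for its sufficiently late members, uniformly in $t$.

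\begin{assumption}[Rarity]\label{ass:rare}
$\inf_{t\ge0}I_t/\log^2(2+y_t)\to\infty$.
\end{assumption}

\begin{assumption}[Bounded tilt]\label{ass:tilt}
$\theta_t<\bar\theta$ for all $t\in\cT$.
\end{assumption}

\begin{assumption}[Nondegeneracy, imposed in case (D) only]\label{ass:det}
The finite ages have no atoms, and every $t$ satisfies $\sup_kp_k(t)\le1-\delta$ or $I_t\ge2I+\delta y_t$.
\end{assumption}

These three assumptions are in force until the end of Section~\ref{sec:main}. The first implies $I\to\infty$, and hence $x\to\infty$, since $I_0\le\bar\theta x$. The second implies that the constraint $\theta\le\bar\theta$ affects neither $I$ nor the values of $I_t$ on $\cT$.

We will see that only the customers arriving within a time of order
\[
L_t:=y_t\log y_t/I_t=o(y_t/\log y_t)
\]
before the window influence the prefactor. The next assumption is needed only to make the prefactor explicit.

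\begin{assumption}[Slowly varying densities]\label{ass:smooth}
Each $p_k$ has a density $f_k$ on $(0,\infty)$. For every fixed $K$, with $U_t=[t-KL_t,t+KL_t]$, we have $U_t\subset(0,\infty)$ and, uniformly in $t\in\cT$,
\[
\sum_kf_k(t)=O(1),\qquad L_t\sup_k\sup_{U_t}f_k=o(1),\qquad \sum_k\osc_{U_t}f_k=o(\theta_t).
\]
\end{assumption}

\begin{proposition}\label{prop:basic}
For all $t$ we have $\theta_t>0$, $\mu m(t)<y_t$ and $I_t\le C\theta_t^2y_t$. For $t\in\cT$ and $\theta\in[0,\bar\theta]$,
\[
\Lambda_t'(\theta_t)=y_t,\qquad \Lambda_t''(\theta)\asymp m(t)\asymp y_t,\qquad I_t\asymp\theta_t^2y_t .
\]
\end{proposition}

\begin{proof}
The first two claims follow from $I_t>0$ and the concavity of $J_t$. Put $q_k=p_k(t)M(\theta)/(1+p_k(t)w(\theta))$. Then $q_k\asymp p_k(t)$, $1-q_k\asymp1-p_k(t)$, and
\begin{equation}\label{eq:derivs}
\Lambda_t'=\kappa'\sum_kq_k,\qquad \Lambda_t''=\sum_k\bigl(q_k\kappa''+q_k(1-q_k)(\kappa')^2\bigr).
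\end{equation}
Thus $\Lambda_t'\asymp m(t)$ and $\Lambda_t''\le Cm(t)$. Moreover $\Lambda_t''\ge cm(t)$ for $t\in\cT$, by Assumption~\ref{ass:det} in case (D). If $\theta_t<\bar\theta$, then $\Lambda_t'(\theta_t)=y_t$ and $I_t=\int_0^{\theta_t}\theta\Lambda_t''(\theta)\,d\theta$. If $\theta_t=\bar\theta$, then $I_t\le\bar\theta y_t$. The remaining claims follow.
\end{proof}

\section{Tilted measures and the overflow window}\label{sec:tilt}

\subsection{The tilted system}
Define $\Pbb^t$ by
\[
d\Pbb^t/d\Pbb=\exp\bigl(\theta_tX(t)-\Lambda_t(\theta_t)\bigr).
\]
Under $\Pbb^t$ the pairs $(\tau_k,S_k)$ remain independent. Customer $k$ lies in the window with probability $q_k$, from now on evaluated at $\theta_t$, and then has service law $G_{\theta_t}$. The older customers are distributed as in the original input after an independent thinning, in which customer $k$ is kept with probability $1/(1+w(\theta_t)p_k(t))$. The mean paths are therefore
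\begin{align}
\phi_t(u)&:=\E^tN(u)=\sum_k\frac{p_k(u)+w(\theta_t)p_k(u\wedge t)}{1+w(\theta_t)p_k(t)},\label{eq:phi}\\
\chi_t(u)&:=\E^tX(u)=\kappa'(\theta_t)\phi_t(u\wedge t)+\mu\bigl(\phi_t(u)-\phi_t(u\wedge t)\bigr).\notag
\end{align}
Let $E_t=\{X(t+u)-X(t)\le u\text{ for all }u\ge0\}$. This is the event that the queue is empty just before time $-t$. For $t\in\cT$ we set
\[
\Pi_t=\Pbb^t(E_t),\qquad B_t=\frac{e^{-I_t}}{\sqrt{2\pi v_t}} .
\]

\begin{lemma}[A priori bound]\label{lem:apriori}
For all $t$ we have $e^{-I_t}\le CQy_t$. For $t\notin\cT$ we have $e^{-I_t}\le Qy_t^{-2}$.
\end{lemma}

\begin{proof}
For $t\in\cT$, Lemma~\ref{lem:llt} and Proposition~\ref{prop:basic} give
\[
Q\ge e^{-I_t-\bar\theta}\,\Pbb^t\bigl(y_t<X(t)\le y_t+1\bigr)\ge ce^{-I_t}y_t^{-1/2}.
\]
Take $t$ with $I_t\le I+1$. Since $\log y_t=o(I_t)$, we obtain $Q\ge e^{-(1+o(1))I}$. For $t\notin\cT$ we have $I_t-2\log y_t\ge(1-o(1))(1+\delta)I$, which finishes the proof.
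\end{proof}

\subsection{A last-exit identity}
On $\{W>x\}$ define the \emph{overflow window}
\[
\sigma=\sup\{t:Z(t)>x\}.
\]
It is finite almost surely, because $\Pbb(\sup_{j-1\le t\le j}Z(t)>x)\le e^{\bar\theta-I_j}$ is summable in $j$. Let $\lambda$ be Lebesgue measure on $(0,\infty)$ in case (R), and counting measure on $\{t>0:y_t\in\Z\}$ in case (D).

The first part of the next lemma is a tilted form of the identity of Bene\v s \cite{Ben}. In the second part, $\hat X_t$ is the path obtained from $X$ by adding $y_t-X(t)$ to the service time of the oldest customer in the window, if there is one.

\begin{lemma}\label{lem:benes}
We have $\Pbb(W>x,\,\sigma\in dt)=\psi(t)\lambda(dt)$, where
\[
\psi(t)=e^{-I_t}\,\E^t\bigl[g^{\theta_t}_{N(t)}(y_t);E_t\bigr]\le Ce^{-I_t}.
\]
Moreover, for any jointly measurable family $(\mathcal B_t)$ of sets of paths,
\begin{equation}\label{eq:pathbound}
\Pbb\bigl(W>x,\ (N,X)\in\mathcal B_\sigma\bigr)\le C\int e^{-I_t}\,\Pbb^t\bigl((N,\hat X_t)\in\mathcal B_t\bigr)\,\lambda(dt).
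\end{equation}
\end{lemma}

\begin{proof}
The path $Z$ is right-continuous, jumps only upwards, and has slope $-1$ between jumps. Hence $W>x$ and $\sigma=t$ hold exactly when $t>0$, $Z(t-)=Z(t)=x$, and $E_t$ occurs.

Label the customers by increasing age, breaking ties by index. The relabelled service times are i.i.d.\ and independent of the ages. Let $\Sigma_j$ be the sum of the first $j$ of them. Then $\{W>x\}$ is the disjoint union, over $j\ge1$, of the events that $t=\Sigma_j-x$ is positive, that $N(t-)=N(t)=j$, and that $E_t$ occurs. On $\{N(t)=j\}$ the event $E_t$ does not involve the first $j$ service times. Also $N(t-)=N(t)$ almost surely, for $\lambda$-almost every $t$. Integrating over $\Sigma_j$ therefore gives the density $\E[g^0_{N(t)}(y_t);E_t]$. It equals $\psi(t)$, because $g_j^0(y)=M(\theta)^je^{-\theta y}g_j^\theta(y)$.

For \eqref{eq:pathbound} in case (R), drop $E_t$ and integrate over the $j$th service time only. This replaces $X$ by $\hat X_t$, which does not depend on that service time. It also produces the factor
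\[
g(y_t-\Sigma_{j-1})\le Ce^{-\theta_ty_t}M(\theta_t)e^{\theta_t\Sigma_{j-1}} .
\]
Since $M(\theta_t)e^{\theta_t\Sigma_{j-1}}$ is the average of $e^{\theta_t\Sigma_j}$ over the $j$th service time, \eqref{eq:pathbound} follows. In case (D) it suffices to note that $\hat X_t=X$ and $d\Pbb/d\Pbb^t=e^{-I_t}$ on $\{N(t)=y_t\}$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
In case \textup{(R)} or \textup{(D)}, under Assumptions~\ref{ass:rare}--\ref{ass:det},
\begin{equation}\label{eq:main}
\Pbb(W>x)\sim\int_\cT\Pi_t\,\frac{e^{-I_t}}{\sqrt{2\pi v_t}}\,\lambda(dt).
\end{equation}
Given $W>x$, the law of $\sigma$ is at total variation distance $o(1)$ from the normalized measure $\1_\cT(t)\Pi_tB_t\,\lambda(dt)$. Moreover, for each fixed $A$, with conditional probability tending to one,
\begin{equation}\label{eq:path}
\sup_{0\le u\le Ay_\sigma}\bigl(|N(u)-\phi_\sigma(u)|+|X(u)-\chi_\sigma(u)|\bigr)\le\sqrt{y_\sigma}\,\log y_\sigma .
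\end{equation}
If Assumption~\ref{ass:smooth} also holds, then $\Pi_t$ may be replaced throughout by $\Pi^\circ(\theta_t)$, where
\[
\Pi^\circ(\theta)=1-\frac{\mu\theta}{M(\theta)-1}.
\]
\end{theorem}

The number $\Pi^\circ(\theta)$ is the idle probability of the $M/G/1$ queue whose workload has decay rate~$\theta$.

Call a function of $t$ \emph{negligible} if it is $O(Qy_t^{-2})$. Its $\lambda$-integral is then $O(Q/x)=o(Q)$. By Lemmas~\ref{lem:apriori} and~\ref{lem:benes}, $\psi$ is negligible outside $\cT$. We organize the proof as follows:
\begin{enumerate}
\item replace $E_t$ by an event on a time interval of length $O(L_t)$;
\item decouple this event from the work in the window;
\item integrate over $t$, and control the paths;
\item evaluate the local probability by the ballot theorem.
\end{enumerate}
Throughout, $t\in\cT$ and $R=KL_t$, where $K$ is a large constant. Since $I_t\le\bar\theta y_t$, we have $R\ge(K/\bar\theta)\log y_t$. Let
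\[
E_t^R=\{X(t+u)-X(t)\le u\text{ for all }u\in[0,R]\}.
\]

\subsection{Localization}

\begin{lemma}\label{lem:return}
If $K$ is large enough, then $e^{-I_t}\Pbb^t(E_t^R\setminus E_t)$ is negligible.
\end{lemma}

\begin{proof}
Fix an integer $j>R$. Put $s=t+j$, $\vartheta=\theta_s$ and $Y=X(s)-X(t)$. We first prove that
\begin{equation}\label{eq:return}
e^{-I_t}\Pbb^t(Y>j-1)\le CQy_s\exp(-cjI_s/y_s).
\end{equation}
Let $\hat r_k=\Pbb(\tau_k\le s\mid\tau_k>t)\le p_k(s)$, read as $0$ if $p_k(t)=1$. The tilt does not change $\hat r_k$. Hence $r:=\sum_k(1-q_k)\hat r_k$ is the $\Pbb^t$-mean of $N(s)-N(t)$, and Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\Pbb^t(Y>j-1)\le C\exp\bigl(rw(\eta)-\eta j\bigr),\qquad0\le\eta\le\bar\theta .
\end{equation}

To bound $r$, condition on the customers in the window $[-t,0]$. This shows that $\Lambda_s(\vartheta)=\log\E e^V$, where
\[
V=\vartheta X(t)+\sum_k\1_{\{\tau_k>t\}}\log\bigl(1+\hat r_kw(\vartheta)\bigr).
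\]
Since $\E^tX(t)=y_t$, Jensen's inequality under $\Pbb^t$ gives $\log\E e^V\ge\E^tV-I_t$. Substituting $\Lambda_s(\vartheta)=\vartheta y_s-I_s$, we obtain the entropy inequality
\begin{equation}\label{eq:entropy}
\sum_k(1-q_k)\log\bigl(1+\hat r_kw(\vartheta)\bigr)\le\vartheta j+I_t-I_s .
\end{equation}

\smallskip\noindent\emph{Case 1: \textup{(R)} holds, or $\sup_kp_k(s)\le1-\delta$.}
The function $\theta\mapsto\log(1+\hat r_kw(\theta))$ has slope $\mu\hat r_k$ at $0$. As in \eqref{eq:derivs}, its second derivative is at least $c\hat r_k$ on $[0,\bar\theta]$. So the left side of \eqref{eq:entropy} is at least $r\mu\vartheta(1+c_0\vartheta)$ for a constant $c_0>0$. Choose a constant $a\in(0,1)$ so small that $w(a\theta)\le a\mu\theta(1+c_0\theta/2)$ on $[0,\bar\theta]$. Put
\[
\beta=a\,\frac{1+c_0\vartheta/2}{1+c_0\vartheta},\qquad\text{so that}\quad0<\beta<1,\quad a-\beta\ge c\vartheta .
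\]
Then
\[
rw(a\vartheta)-a\vartheta j\le\beta(\vartheta j+I_t-I_s)-a\vartheta j\le\beta(I_t-I_s)-c\vartheta^2j .
\]
By \eqref{eq:chernoff}, the left side of \eqref{eq:return} is at most $C\exp(-(1-\beta)I_t-\beta I_s-c\vartheta^2j)$. Lemma~\ref{lem:apriori} and the bound $\vartheta^2\ge cI_s/y_s$ now give \eqref{eq:return}.

\smallskip\noindent\emph{Case 2: \textup{(D)} holds and $I_s\ge2I+\delta y_s$.}
Here $I_s-I_t\ge\delta y_s$. The left side of \eqref{eq:entropy} is at least $r\vartheta$, so $r\le j-\delta y_s/\bar\theta$. For a small constant $\eta$, the exponent in \eqref{eq:chernoff} is at most $\eta^2y_s-\eta\delta y_s/\bar\theta\le-cy_s$. As $jI_s/y_s\le\bar\theta y_s$, Lemma~\ref{lem:apriori} again gives \eqref{eq:return}.

\smallskip
It remains to sum over $j$. Note that $I_s\ge I\ge I_t/2$. If $j\le y_t$, then $y_s\le2y_t$ and $jI_s/y_s\ge(K/4)\log y_t$. If $j>y_t$, then $jI_s/y_s\ge I_s/2\gg\log y_s$. For large $K$, the right side of \eqref{eq:return} is therefore at most $CQy_s^{-3}$. On $E_t^R\setminus E_t$ we have $X(t+j)-X(t)>j-1$ for some integer $j>R$. Since $\sum_{j\ge1}y_{t+j}^{-3}\le y_t^{-2}$, the lemma follows.
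\end{proof}

\subsection{Decoupling}
In heavy traffic $\Pbb^t(E_t^R)$ is small, so we need an estimate with small relative error.

\begin{lemma}\label{lem:decouple}
If $K$ is large enough, then, up to a negligible term,
\[
e^{-I_t}\,\E^t\bigl[g^{\theta_t}_{N(t)}(y_t);E_t^R\bigr]=(1+o(1))\,B_t\,\Pbb^t(E_t^R).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:apriori} and the bound $g_j^\theta\le C$, an event of $\Pbb^t$-probability $O(y_t^{-3})$ contributes a negligible amount to both sides. Let $r_k=\Pbb^t(t<\tau_k\le t+R)$ and $r=\sum_kr_k$.

Suppose first that $\mu r>2R$. For a small constant $\eta>0$ and large $K$,
\[
\Pbb^t(E_t^R)\le\Pbb^t\bigl(X(t+R)-X(t)\le R\bigr)\le e^{\eta R+rw(-\eta)}\le e^{-cR}\le y_t^{-3},
\]
and we are done.

Now let $\mu r\le2R$. Let $\mathcal F$ be generated by the identities, ages and service times of the customers with age in $(t,t+R]$, so that $E_t^R\in\mathcal F$. Given $\mathcal F$, the events $\{\tau_k\le t\}$ are independent, with probabilities
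\[
\tilde q_k=\frac{q_k}{1-r_k}\,\1_{\{\tau_k\notin(t,t+R]\}}\in[0,1],
\]
where $\tilde q_k=0$ if $r_k=1$. The $\tilde q_k$ are independent, with mean $q_k$ and variance at most $r_k$, and $\E^t|\tilde q_k-q_k|\le2r_k$. By Bernstein's inequality, outside an event of probability $O(y_t^{-3})$,
\[
\sum_k(\tilde q_k-q_k)=O\bigl(\sqrt{R\log y_t}\bigr)=o(\sqrt{y_t}),\qquad\sum_k|\tilde q_k-q_k|=O(R)=o(y_t).
\]
By \eqref{eq:derivs}, $X(t)$ then has conditional mean $y_t+o(\sqrt{v_t})$ and conditional variance $(1+o(1))v_t$. Lemma~\ref{lem:llt} gives $\E^t[g^{\theta_t}_{N(t)}(y_t)\mid\mathcal F]=(1+o(1))/\sqrt{2\pi v_t}$. Integrating over $E_t^R$ completes the proof.
\end{proof}

\subsection{The formula and the path to overflow}
Fix $K$ as in the last two lemmas. Together they show that, for $t\in\cT$ and up to negligible terms,
\begin{equation}\label{eq:pointwise}
\psi(t)=(1+o(1))B_t\,\Pbb^t(E_t^R)=(1+o(1))B_t\Pi_t .
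\end{equation}
Hence $\int|\psi(t)-\1_\cT(t)B_t\Pi_t|\,\lambda(dt)=o(Q)$. This proves \eqref{eq:main} and the statement about $\sigma$.

Next let $t\in\cT$ and $u\le Ay_t$, where we may assume $A\ge1$. Then $m(u)=O(y_t)$ by Proposition~\ref{prop:basic}. Under $\Pbb^t$, each of $N(u)$, $X(u)$ and their left limits is a sum of independent terms $\xi_k\ge0$ with $\sum_k\E^t\xi_k^2e^{c\xi_k}=O(y_t)$. By Bernstein's inequality, each deviates from its mean by more than $\frac14\sqrt{y_t}\log y_t$ with probability at most $2\exp(-c_A\log^2y_t)$. By monotonicity, it suffices to apply this at $u=t$, at $u=Ay_t$, and at the $O(y_t)$ points where $\phi_t$ or $\chi_t$ first reaches or passes an integer.

Finally, $|\hat X_t-X|\le|X(t)-y_t|$. So the pair $(N,\hat X_t)$ violates \eqref{eq:path}, with $t$ in place of $\sigma$, with $\Pbb^t$-probability $O(y_t^{-3})$. The integrand in \eqref{eq:pathbound} is thus negligible, both on $\cT$ and outside it. This proves \eqref{eq:path}.

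\subsection{The explicit prefactor}
Suppose that Assumption~\ref{ass:smooth} holds, and let the constants depend also on the bound for $\sum_kf_k(t)$. Fix $t\in\cT$, and write $\theta=\theta_t$ and $w=w(\theta)$. Then $w\asymp\Pi^\circ(\theta)\asymp\theta$ and $L_t\asymp\theta^{-2}\log y_t$. Put
\[
\alpha(u)=\sum_k\frac{f_k(u)}{1+wp_k(u)},\qquad d=\theta-w\alpha(t),
\]
so that
\begin{equation}\label{eq:localload}
1-\mu\alpha(t)=\Pi^\circ(\theta)+\mu d/w .
\end{equation}
For $u=t+O(L_t)$, Assumption~\ref{ass:smooth} gives $\alpha(u)=\alpha(t)+o(\theta)$. Hence, for almost all such $u$,
\[
\partial_uJ_u(\theta)=d+o(\theta^2),\qquad
\partial_uJ_u'(\theta)=1-\sum_k\frac{M'(\theta)f_k(u)}{(1+wp_k(u))^2}=O\bigl(\theta+|d|/\theta\bigr).
\]
Fix $\varepsilon>0$.

\smallskip\noindent\emph{Case 1: $|d|>\varepsilon\theta^2$.}
Let $s=t-4\log y_t/d=t+O(L_t)$. Integrating the two derivatives from $t$ to $s$ gives
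\[
J_s(\theta)=I_t-(4+o(1))\log y_t,\qquad J_s'(\theta)=O(\theta^{-1}\log y_t).
\]
Since $|m(s)-m(t)|=o(y_t)$, we have $\Lambda_s''\ge cy_t$ on $[0,\bar\theta]$, by \eqref{eq:derivs}. Therefore
\[
I_s-J_s(\theta)\le CJ_s'(\theta)^2/y_t=O(\log^2y_t/I_t)=o(1).
\]
It follows that $e^{-I_t}\le y_t^{-3}e^{-I_s}$. By Lemma~\ref{lem:apriori}, both $\psi(t)$ and $B_t$ are negligible.

\smallskip\noindent\emph{Case 2: $|d|\le\varepsilon\theta^2$.}
Under $\Pbb^t$, the age $\tau_k$ has density $f_k(u)/(1+wp_k(t))$ on $(t,t+R]$. Replace all these densities by their infima over the interval, or all by their suprema. The latter is possible since $R\sup f_k=o(1)$. The first change deletes customers and the second adds customers, so the two modified systems bound $\Pbb^t(E_t^R)$ from above and below.

In both systems, $Y(u)=X(t+u)-X(t)$ has exchangeable increments on $[0,R]$. Moreover $Y(R)/R$ has mean $\mu\alpha(t)+o(\theta)$ and variance $O(1/R)=o(\theta^2)$. Theorem~\ref{thm:ballot} and \eqref{eq:localload} yield
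\[
\Pbb^t(E_t^R)=(1-\mu\alpha(t))^++o(\theta)=\bigl(1+O(\varepsilon)+o(1)\bigr)\Pi^\circ(\theta).
\]

Insert the two cases in \eqref{eq:pointwise}, integrate, and let $\varepsilon\downarrow0$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Examples}\label{sec:examples}
We return to the schedule \eqref{eq:schedule}, with load $\rho=\mu/\Delta<1$. Observing the queue at an epoch other than $0$ amounts to shifting $T$. Counting the points $k\Delta$ in the interval $[-t,0]-T$ gives
\begin{equation}\label{eq:mass}
|m(t)-t/\Delta|\le1
\end{equation}
for every law of $T$. Also $\kappa(\theta)m(t)\le\Lambda_t(\theta)\le w(\theta)m(t)$ for $\theta\ge0$. From now on, constants may depend on the parameters that are held fixed.

\subsection{One schedule, uniformly in the unpunctuality and the load}

\begin{corollary}\label{cor:uniform}
Assume \textup{(R)} and fix $\rho_0\in(0,1)$. Let $\Delta$, the law of $T$ and the level $x\ge2$ vary in any way such that
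\[
\rho_0\le\rho<1,\qquad(1-\rho)x/\log^2x\to\infty .
\]
Then \eqref{eq:main} and \eqref{eq:path} hold, with $\bar\theta$ and $\delta$ depending only on $\rho_0$ and the service law. If $T$ has a density $f$ of total variation $\TV(f)=o((1-\rho)^3/\log x)$, then $\Pi_t$ may be replaced by $\Pi^\circ(\theta_t)$.
\end{corollary}

\begin{proof}
Let $\gamma>0$ solve $\kappa(\gamma)=\gamma\Delta$, and let $\gamma_0<\theta_\infty$ be its value at load $\rho_0$. Then $\gamma\le\gamma_0$ and $\kappa'(\gamma)>\Delta$. Choose $t$ with $y_t=\kappa'(\gamma)(t/\Delta-1)$. By \eqref{eq:mass},
\begin{equation}\label{eq:Iupper}
I\le\sup_\theta\{\theta y_t-\kappa(\theta)(t/\Delta-1)\}=\gamma(x+\Delta).
\end{equation}

Next consider any $t$ with $\theta_t=\bar\theta$, so that $\Lambda_t'(\bar\theta)\le y_t$. As a function of $\kappa$, $\Lambda_t$ is convex and vanishes at $0$. Thus $\Lambda_t\le\kappa\Lambda_t'/\kappa'$. For a fixed $\eta\in(\gamma_0,\theta_\infty)$, convexity of $\kappa$ now gives
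\[
I_t/y_t\ge\bar\theta-\kappa(\bar\theta)/\kappa'(\bar\theta)\ge\eta-\kappa(\eta)/\kappa'(\bar\theta).
\]
Since $\kappa'(\theta)\to\infty$ as $\theta\uparrow\theta_\infty$, we can choose $\bar\theta>\gamma_0$ and $\delta$ so that the right side exceeds $(1+2\delta)\gamma_0$. In view of \eqref{eq:Iupper}, Assumption~\ref{ass:tilt} holds.

Put $\zeta=1-\rho$. If $\theta$ is a small constant multiple of $\zeta$, then $w(\theta)\le\mu\theta(1+\zeta/2)$. Hence
\begin{equation}\label{eq:Ilower}
I_t\ge\theta(x-2\mu+\zeta t/2)\ge c(\zeta x+\zeta^2t).
\end{equation}
For $t\le x^4$ the first term dominates $\log^2y_t$. For $t>x^4$ we have $\zeta^2t\ge\sqrt t$, since $\zeta\ge1/x$. So Assumption~\ref{ass:rare} holds.

For $t\in\cT$, \eqref{eq:Iupper}, \eqref{eq:Ilower} and Proposition~\ref{prop:basic} give
\[
\theta_t\ge c\zeta,\qquad y_t\le Cx^3,\qquad L_t\le C\zeta^{-2}\log x,\qquad t\asymp y_t\gg L_t .
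\]
With $f_k(u)=f(-u-k\Delta)$ we have $\sup f_k\le\TV(f)$, $\sum_kf_k\le1/\Delta+\TV(f)$ and $\sum_k\osc_{U_t}f_k=O(L_t\TV(f))=o(\zeta)$. This is Assumption~\ref{ass:smooth}.
\end{proof}

Thinning can only make $E_t$ more likely. So $\Pi_t$ is at least $\Pbb(E_t)$, whose average over one slot is the idle fraction $1-\rho$. In this sense, evaluating \eqref{eq:main} involves no further rare event.

\subsection{Many sources}
As in \cite{DM}, superpose $n$ independent copies of a fixed schedule \eqref{eq:schedule}. Choose the time unit so that the server has speed $n$, and let $W^{(n)}$ be the workload at time $0$. In this subsection $m$, $J_t$, $I_t$, $I$, $\theta_t$, $v_t$, $\cT$, $\phi_t$ and $\chi_t$ refer to a single source and the fixed level $x=b$.

\begin{corollary}\label{cor:many}
Assume \textup{(R)} or \textup{(D)}, $\rho<1$ and $b>\sup_{t\ge0}(\mu m(t)-t)$. Let $T$ have a positive continuous density $f$ with $\sum_{k\in\Z}\sup_{[k,k+1]}f<\infty$. Then, for suitable $\bar\theta$ and $\delta$, as $n\to\infty$,
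\[
\Pbb(W^{(n)}>nb)\sim\sqrt{\frac n{2\pi}}\int_\cT\Pi^\circ(\theta_t)\,\frac{e^{-nI_t}}{\sqrt{v_t}}\,dt .
\]
Suppose further that $I_t$ has a unique minimizer $t^*$. Then, given overflow, the averages of $N$ and $X$ over the sources converge in probability to $\phi_{t^*}$ and $\chi_{t^*}$, uniformly on compact sets. If also $I_t-I\sim\frac12h(t-t^*)^2$ as $t\to t^*$, with $h>0$, then
\[
\Pbb(W^{(n)}>nb)\sim\frac{\Pi^\circ(\theta_{t^*})}{\sqrt{hv_{t^*}}}\,e^{-nI}.
\]
\end{corollary}

\begin{proof}
Multiplying all ages by $n$ gives a system with unit speed and level $nb$, in which the window $nt$ has exponent function $nJ_t$. Since $\sup_t\mu m(t)/(b+t)<1$, there is $\eta_0>0$ with $J_t(\eta_0)\ge c(b+t)$ for all $t$. This gives Assumption~\ref{ass:rare} once $\bar\theta\ge\eta_0$.

For $t>0$ we have $\Lambda_t'(\theta)\to\infty$ as $\theta\uparrow\theta_\infty$; in case (D) this uses $f>0$. So the unconstrained maximizer of $J_t$ exists and is continuous in $t>0$. Let $I^*=\inf_t\sup_{\theta\ge0}J_t(\theta)<\infty$. We claim that $I^*<\theta_\infty b$. If $\theta_\infty<\infty$, choose $\eta_1<\theta_\infty$ with $m'(0)w(\eta_1)>\theta_\infty$. Then $\Lambda_t(\eta_1)>\theta_\infty t$ for small $t>0$, and for such $t$
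\[
I^*\le\max\{\eta_1(b+t),\ \theta_\infty(b+t)-\Lambda_t(\eta_1)\}<\theta_\infty b .
\]

Choose $\delta$ and $\eta_2<\theta_\infty$ with $\eta_2b>(1+\delta)I^*$. Outside some interval $[t_0,t_1]\subset(0,\infty)$, one of $J_t(\eta_0)$ and $J_t(\eta_2)$ exceeds $(1+\delta)I^*$. Take $\bar\theta$ larger than $\eta_0$, $\eta_2$ and all the maximizers for $t\in[t_0,t_1]$. Then $I=I^*$, $\cT\subset[t_0,t_1]$, and Assumption~\ref{ass:tilt} holds.

Assumption~\ref{ass:det} holds after decreasing $\delta$, because $I_t\ge c(b+t)$ and $\sup_kp_k(t)<1$ for every $t$. For Assumption~\ref{ass:smooth}, note that on $\cT$ the tilts are bounded below and the local scale is $O(\log n)$. The rescaled system has $n$ copies of each density $n^{-1}f(-u/n-k\Delta)$. The assumption thus follows from the continuity of $f$ and the summability of its local suprema.

Theorem~\ref{thm:main} now gives the first formula, in case (D) with a Riemann sum of mesh $1/n$ in place of the integral. On $\cT$ the function $I_t$ is $C^1$. Both the sum and the integral concentrate near its minimizers, where its derivative is small, so they are asymptotically equal. The other claims follow from the statements on $\sigma$ and on the paths, and from Laplace's method.
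\end{proof}

The corollary applies to the Laplace and double Pareto densities. In case (D), \eqref{eq:phi} is the tilted path of \cite{DM}, read backwards from the observation epoch. In case (R), arrivals and service times deviate together: the odds that a customer falls in the window are multiplied by $M(\theta_{t^*})$, and the mean service time there becomes $\kappa'(\theta_{t^*})$. Note that we attach the random work to the customers, whereas \cite{DM} models random service by a renewal capacity process.

\section{Workload tails for a fixed schedule}\label{sec:buffer}
We now fix the system \eqref{eq:schedule}, assume (R), and let $x\to\infty$. Choose the time unit so that $\Delta=1>\mu$. Define $\gamma>0$, $\nu>0$, $H$ and $I(x)$ by
\[
\kappa(\gamma)=\gamma,\qquad\nu=\kappa'(\gamma)-1,\qquad H(t)=\E\min(|T|,t),\qquad I(x)=\inf_{t\ge0}\sup_{\theta\ge0}J_t(\theta).
\]
We take $\bar\theta>\gamma$ and $\delta$ from Corollary~\ref{cor:uniform}, so that $I(x)=I$ for large $x$.

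\begin{theorem}\label{thm:buffer}
Assume \textup{(R)} and $\mu<\Delta=1$. For every law of $T$, the following hold as $x\to\infty$.
\begin{itemize}
\item[(a)] The upper limit of $e^{I(x)}\Pbb(W>x)$ lies in $(0,\infty)$. It is a limit if and only if
\begin{equation}\label{eq:spread}
\sqrt t\;\Pbb\bigl(t<|T|\le t+\sqrt t\,\bigr)\to0\qquad(t\to\infty).
\end{equation}
\item[(b)] If $\E|T|<\infty$, then $e^{\gamma x}\Pbb(W>x)$ converges to a limit in $(0,\infty)$.
\item[(c)] If $\E|T|=\infty$, then
\[
\log\bigl(e^{\gamma x}\Pbb(W>x)\bigr)\sim4\sinh^2(\gamma/2)\,H(x/\nu)\to\infty .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $\Pbb(|T|>t)\sim c_0t^{-\alpha}$. The tail of $W$ is asymptotically exponential for $\alpha>1$. For $\alpha=1$ it equals $x^{4c_0\sinh^2(\gamma/2)+o(1)}e^{-\gamma x}$, and for $\alpha<1$ the correction in the exponent has order $x^{1-\alpha}$. Condition \eqref{eq:spread} holds for every double Pareto density, and whenever $\E|T|^{1/2}<\infty$. It fails if $\Pbb(T=4^i)=2^{-i}$ for $i\ge1$.
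\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:buffer}]
Write $h_\theta(p)=\log(1+pw(\theta))$ and
\[
D_t(\theta):=\Lambda_t(\theta)-t\kappa(\theta)=\kappa(\theta)(m(t)-t)+\sum_k\bigl(h_\theta(p_k(t))-\kappa(\theta)p_k(t)\bigr).
\]

\smallskip\noindent\emph{Step 1: The relevant windows.}
Counting the integers in an interval of length $\min(|T|,t)$ gives
\begin{equation}\label{eq:inout}
\sum_{k\notin[-t,0]}p_k(t)=H(t)+O(1),\qquad\sum_{k\in[-t,0]}(1-p_k(t))=H(t)+O(1).
\end{equation}
The smooth function $h_\theta(p)-\kappa(\theta)p$ vanishes at $p=0$ and $p=1$. So $D_t$ and its first two derivatives are $O(1+H(t))=o(y_t)$ on $[0,\bar\theta]$. Therefore, uniformly in $t$,
\[
I_t=\max_{0\le\theta\le\bar\theta}\{\theta(x+t)-t\kappa(\theta)\}+o(y_t).
\]
The maximum is continuous and homogeneous in $(x,t)$. It is at least $\gamma x$, with equality only at $t=x/\nu$.

Combine this with \eqref{eq:Ilower}, and let $\cC=\{t:|t-x/\nu|\le\varepsilon_xx\}$. Whenever $\varepsilon_x\to0$ slowly enough, $\cC$ has length $\gg\sqrt x$ and lies in $\cT$, and $I_t\ge I+\sqrt{y_t}$ outside the middle half of $\cC$. Since $e^{-I}\le CxQ$ by Lemma~\ref{lem:apriori}, the windows outside this middle half contribute $o(Q)$ to \eqref{eq:main}. Uniformly on $\cC$, we have $\theta_t\to\gamma$, and
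\[
\Lambda_t''(\theta)\sim v:=\kappa''(\gamma)x/\nu\qquad\text{when }\theta\to\gamma .
\]

\smallskip\noindent\emph{Step 2: Integration over one slot.}
Let $j$ be an integer and $u\in[0,1]$. By periodicity we may move the window $[-j-u,0]$ to $[-u,j]$. Put $P_k(u)=\Pbb(A_k\ge-u)$. As $j\to\infty$,
\begin{equation}\label{eq:slot}
\Lambda_{j+u}(\theta)-\Lambda_j(\theta)\to\ell(u,\theta):=\sum_k\bigl(h_\theta(P_k(u))-h_\theta(P_k(0))\bigr).
\end{equation}
Indeed, the error is at most $C\sum_k\Pbb(-1\le A_k<0)\Pbb(A_k>j)\to0$, uniformly in $u$ and in $\theta\in[0,\bar\theta]$. The same bound applies to the $\theta$-derivatives. Since $P_k(1)=P_{k+1}(0)$, the sum telescopes at $u=1$, and $\ell(1,\theta)=\kappa(\theta)$.

The difference $I_{j+u}-I_j$ lies between the values of $J_{j+u}-J_j$ at $\theta_j$ and at $\theta_{j+u}$. Hence, uniformly in $j\in\cC$ and $u$,
\[
I_{j+u}-I_j\to z(u):=\gamma u-\ell(u,\gamma),
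\]
and $z$ is bounded.

After the same shift, $\Pi_{j+u}$ is the probability of $E_u$ for a thinned input. The probability of keeping customer $k$ converges to $1/(1+w(\gamma)P_k(u))$. Realize all these thinnings with common uniform variables. Since $\mu<1$, the unthinned input almost surely satisfies the inequality defining $E_u$ at all large lags. So only finitely many customers matter, and $\Pi_{j+u}$ converges to a limit $\Pi(u)\ge\Pbb(E_u)$, uniformly in $j\in\cC$. In particular $\int_0^1\Pi(u)\,du\ge1-\mu$. Corollary~\ref{cor:uniform} and dominated convergence now give
\begin{equation}\label{eq:sum}
Q\sim\frac{K_0}{\sqrt{2\pi v}}\sum_{j\in\cC\cap\Z}e^{-I_j},\qquad K_0=\int_0^1e^{-z(u)}\Pi(u)\,du\in(0,\infty).
\end{equation}

Let $j^*$ minimize $I_j$ over the integers. Then $I-I_{j^*}\to\inf z$, and \eqref{eq:sum} becomes
\begin{equation}\label{eq:Gamma}
Q\sim\frac{K_0}\nu\,\Gamma(x)\,e^{-I_{j^*}},\qquad\Gamma(x)=\frac\nu{\sqrt{2\pi v}}\sum_{j\in\cC\cap\Z}e^{-(I_j-I_{j^*})}.
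\end{equation}

\smallskip\noindent\emph{Step 3: Convexity in the window length.}
Represent $\Lambda_{j-1}$ by the window $[1,j]$, $\Lambda_j$ by both $[0,j]$ and $[1,j+1]$, and $\Lambda_{j+1}$ by $[0,j+1]$. Since $h_\theta$ is concave, it follows that $\Lambda_j(\theta)$ is concave in $j$. For $\theta$ near $\gamma$ we have $-\partial_p^2h_\theta\asymp1$. Thus, for $j\in\cC$,
\[
d_j:=(2\Lambda_j-\Lambda_{j-1}-\Lambda_{j+1})(\theta_j)\asymp a_j:=\sum_k\Pbb(0\le A_k<1)\,\Pbb(j<A_k\le j+1).
\]
Here $a_j=\Pbb(\lceil T\rceil-\lfloor T'\rfloor=j+1)$, where $T'$ is an independent copy of $T$.

By \eqref{eq:slot}, $J_{j\pm1}'(\theta_j)\to\mp\nu$. Hence $I_{j\pm1}=J_{j\pm1}(\theta_j)+(\nu^2+o(1))/(2v)$, and
\begin{equation}\label{eq:second}
I_{j+1}-2I_j+I_{j-1}=(\nu^2+o(1))/v+d_j .
\end{equation}
In particular $I_j$ is convex on $\cC\cap\Z$. Summing \eqref{eq:second} twice gives, for $i\ge1$ and $j^*\pm i\in\cC$,
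\[
I_{j^*\pm i}-I_{j^*}=(\nu^2+o(1))\frac{i(i-1)}{2v}+\Xi_{\pm i},\qquad
\Xi_{\pm i}=i(I_{j^*\pm1}-I_{j^*})+\sum_{l=1}^{i-1}(i-l)d_{j^*\pm l}.
\]
The two differences $I_{j^*\pm1}-I_{j^*}$ are nonnegative, and their sum is given by \eqref{eq:second}. So
\[
0\le\Xi_{\pm i}\le Ci\Bigl(\frac1v+\sum_{|l|\le i}a_{j^*+l}\Bigr).
\]
Comparison with a Gaussian sum shows that $\limsup\Gamma\le1$. It also shows that $\Gamma\to1$ along any sequence of levels for which
\begin{equation}\label{eq:flat}
\sqrt{j^*}\sum_{|l|\le A\sqrt{j^*}}a_{j^*+l}\to0\qquad\text{for every }A .
\end{equation}

\smallskip\noindent\emph{Step 4: Proof of \textup{(a)}.}
We first show that every large integer $j$ can serve as $j^*$ at some level $x_j\sim\nu j$. Fix $\theta$ near $\gamma$ and take $x=j(\kappa'(\theta)-1)$. Then $\theta_j,\theta_{j+1}\to\theta$, so $I_{j+1}-I_j\to\theta-\kappa(\theta)$ by \eqref{eq:slot}. This limit changes sign at $\gamma$. By continuity in $x$, there is $x_j\sim\nu j$ at which $I_{j+1}=I_j$. We may take $\varepsilon_x$ so that $j,j+1\in\cC$, and then convexity makes $j$ a minimizer.

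Since $\sum_ja_j\le1$, the average of the expression in \eqref{eq:flat} over $j^*\in[n,2n]$ tends to $0$ as $n\to\infty$, for each $A$. By a diagonal argument, \eqref{eq:flat} holds along some sequence of levels. Hence $\limsup\Gamma=1$, and the upper limit in (a) equals $K_0e^{\inf z}/\nu$.

Now consider the condition
\begin{equation}\label{eq:acond}
\sqrt j\sum_{1\le l\le\sqrt j}a_{j+l}\to0 .
\end{equation}
If it holds, then \eqref{eq:flat} holds along every sequence, and $\Gamma\to1$. If it fails, its left side exceeds some $\eta>0$ for infinitely many $j$. At the corresponding levels $x_j$ we have $\Xi_i\ge c\eta$ for all $i\ge2\sqrt j$. These indices carry a positive fraction of the Gaussian sum, so $\liminf\Gamma<1$. By Lemma~\ref{lem:sym} in Appendix~\ref{app:sym}, \eqref{eq:acond} is equivalent to \eqref{eq:spread}. This proves (a).

\smallskip\noindent\emph{Step 5: Proof of \textup{(b)} and \textup{(c)}.}
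Evaluating $J_j$ at $\gamma$ and at $\theta_j$ gives, for $j\in\cC$,
\begin{equation}\label{eq:sandwich}
-D_j(\gamma)\le I_j-\gamma x\le-D_j(\theta_j)+C(j-x/\nu)^2/x .
\end{equation}

Let $\E|T|<\infty$. Then \eqref{eq:spread} holds, so $\Gamma\to1$. The sequence $D_j(\gamma)$ is bounded and concave, and so has a limit $D_\infty$. The functions $D_j$ are uniformly Lipschitz. Use the lower bound in \eqref{eq:sandwich} at $j^*$ and the upper bound at $\lfloor x/\nu\rfloor$. This gives $I_{j^*}-\gamma x\to-D_\infty$, and (b) follows from \eqref{eq:Gamma}.

Let $\E|T|=\infty$, so that $H(t)\to\infty$. With $\kappa=\kappa(\theta)$,
\[
h_\theta(p)-\kappa p\sim
\begin{cases}
(e^\kappa-1-\kappa)\,p,&p\to0,\\
(e^{-\kappa}-1+\kappa)(1-p),&p\to1 .
\end{cases}
\]
For any $A\ge1$, all but $O(A)$ of the terms in \eqref{eq:inout} are at most $\Pbb(|T|>A)$. Therefore
\[
D_t(\theta)\sim(e^\gamma+e^{-\gamma}-2)H(t)=4\sinh^2(\gamma/2)H(t)\qquad(t\to\infty,\ \theta\to\gamma).
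\]
Since $H$ is concave and increasing, $H(t)\sim H(x/\nu)$ on $\cC$. The upper bound in (c) now follows from \eqref{eq:Gamma}, $\limsup\Gamma=1$ and \eqref{eq:sandwich}. For the lower bound, keep the terms with $|j-x/\nu|\le\sqrt x$ in \eqref{eq:sum} and use \eqref{eq:sandwich} again.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:llt}}\label{app:llt}
Take any sequence of instances with $v\to\infty$. The variable $Y$ is distributed as a sum of independent terms, each a Bernoulli variable times a $G_\theta$ variable. The third absolute central moment of each term is at most $C$ times its variance. By Lyapunov's theorem, $(Y-\E Y)/\sqrt v$ is asymptotically standard normal. The lemma then follows by Fourier inversion and dominated convergence, given the bounds below.

In case (D), $|\E e^{isY}|\le e^{-cvs^2}$ for $|s|\le\pi$, which suffices.

In case (R) we have $v\asymp\E N$. Let $\Phi$ be the characteristic function of $G_\theta$. Since $g_1^\theta\ge cg$, we have $|\Phi(s)|\le1-c\min(s^2,1)$, uniformly in $\theta$. Hence $|\E e^{isY}|\le\E|\Phi(s)|^N\le e^{-cvs^2}$ for $|s|\le1$. The event $\{N\le1\}$ has probability $O(e^{-cv})$. Removing it changes both $\E g_N^\theta$ and the characteristic function by $O(e^{-cv})$. For $|s|>1$,
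\[
\bigl|\E[\Phi(s)^N;N\ge2]\bigr|\le Ce^{-cv}|\Phi(s)|^2 ,
\]
and $\int|\Phi|^2\le C$ by Plancherel's theorem. So this range contributes $O(e^{-cv})$ to the inversion integral.\qed

\section{Symmetrization of the spreading condition}\label{app:sym}

\begin{lemma}\label{lem:sym}
Conditions \eqref{eq:spread} and \eqref{eq:acond} are equivalent.
\end{lemma}

\begin{proof}
Call a real random variable $Y$ \emph{spread} if $\sup_U\Pbb(Y\in U)=o(t^{-1/2})$, where $U$ ranges over the intervals of length $\sqrt t$ contained in $\{y:|y|\ge t\}$. By covering with boundedly many intervals, this property is unchanged if the length of $U$ or the threshold $t$ is multiplied by a constant. It is also unchanged if $Y$ is altered by a bounded amount. For the same reason, \eqref{eq:spread} says that $T$ is spread. The variable $T-T'$ is symmetric and lies within $2$ of $\lceil T\rceil-\lfloor T'\rfloor$, so \eqref{eq:acond} says that $T-T'$ is spread.

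Suppose that $T-T'$ is spread. Choose $A$ with $\Pbb(|T'|\le A)\ge\frac12$. Then $\Pbb(T\in U)\le2\,\Pbb(T-T'\in U+[-A,A])$, so $T$ is spread.

Conversely, let $T$ be spread. If $T-T'\in U$, then one of $T$ and $T'$ has modulus at least $t/2$. Given the other one, it is confined to an interval of length $\sqrt t$. Hence $\Pbb(T-T'\in U)=o(t^{-1/2})$, uniformly in $U$.
\end{proof}

\end{document}
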